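# Whom Does Greedy Facility Location Select? A Large-Cohort Representation Law for Submodular Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Submodular client selection in Federated Learning builds a cohort by running the greedy algorithm on a facility location objective. When the cohort's updates are averaged with equal weights, fairness and bias depend on how its seats are divided among groups of clients. We describe this division when client gradients have a density $\rho$ on a $d$-dimensional subspace, under mild moment and support conditions, as the cohort size tends to infinity with $d$ fixed.

Up to a factor $\Lambda_d$, every region with null boundary receives its share under the density proportional to $\rho^{d/(d+1)}$. The factor is independent of $\rho$ and of tie-breaking. It is at most $8$ in every dimension, and it equals $1+O(d^{-1/10})$. It cannot be removed altogether: for every positive Lipschitz density on a compact interval, the distribution of the selected points has no limit.

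The law carries over to DivFL, SubTrunc and UnionFL on $n$ independent clients, provided that $n\to\infty$ first and that the fairness weights are $o(n)$. It shows that the bias of equal-weight averaging need not vanish as the cohort grows, and it identifies client weights that correct the representation up to the same factor.

## I. Introduction

In Federated Learning (FL), a server trains a shared model with a small cohort of clients in each round [1]. DivFL [2], building on gradient coresets [3], chooses this cohort greedily, so that every client's gradient lies close to that of some selected client. Castillo, Kaya, Ye and Hashemi [4] add fairness regularizers to this facility location objective and obtain SubTrunc and UnionFL.

The algorithm of [4] averages the selected updates with equal weights. A group's influence on the update is therefore its fraction of the seats. The convergence analysis in [4] assumes a bound on the resulting bias, and fairness is assessed experimentally. Both issues lead to the question of this paper: *what fraction of the seats does the greedy algorithm give to each group?*

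Submodularity controls the value of the greedy solution [5], but not the location of its points. Quantization theory describes the location of *optimal* solutions [7]–[9]. That description relies on asymptotically exact optimality, which the greedy guarantees do not provide.

### A. Contributions

Our main result, Theorem 1, is a representation law for the deterministic greedy algorithm in every dimension. For a client density $\rho$ satisfying a moment condition and a support condition, large cohorts follow the density proportional to $\rho^{d/(d+1)}$ up to a factor of at most $8$. This factor tends to $1$ as $d$ grows. The theorem also covers powers $1\le p\le d$ of the distance, and hence greedy $k$-means for $d\ge2$.

Theorem 2 shows that some factor is necessary for $d=1$. For every positive Lipschitz density on a compact interval, including the uniform one, the shares oscillate forever.

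Theorem 3 transfers the law to the rules of [2] and [4] when the number of clients tends to infinity first and the fairness weights are of smaller order. For separated groups of a common shape, the law assigns seats in proportion to
$$(\text{group size}\times\text{group spread})^{d/(d+1)},$$
up to the factor above. A large group of similar clients can thus be almost excluded.

### B. Related Works

Hsu and Telgarsky [6] give cost guarantees for greedy $k$-median and $k$-means with extra centers. Zador [7] found the asymptotic cost of optimal quantizers, and their empirical measures are known to converge [8], [9, Theorem 7.5].

The closest works are those of Luschgy and Pagès [10] and of El Nmeir, Luschgy and Pagès [11]. They prove that greedy quantizers attain the optimal order of error for wide classes of distributions. We know of no published theorem that locates the empirical measure of a deterministic greedy sequence within a dimension-free factor.

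Two ingredients of our proof come from this literature. Bounding the greedy gain by the gain of a random candidate is the method of [10], [11]. Comparing the distance to the nearest center with the ball and Poisson models goes back to [7]. We also need an auxiliary one-sided analogue of Šidák's inequality [12], which we prove in the Appendix. Its proof uses Gaussian facet measures, as in Nazarov [13], and barycenters, which are central in the correlation inequality of Nakamura and Tsuji [14].

## II. Preliminaries and Background

Let $N$ be a set of $n$ clients with losses $f_i$, and let $f=\frac1n\sum_i f_i$. Fix a model $w$ and write $v_i=\nabla f_i(w)$. The facility location cost of a cohort $S\subseteq N$ is
$$\bar G(S)=\sum_{i\in N}\min_{j\in S}\|v_i-v_j\|. \tag{1}$$
All norms are Euclidean. If $\bar G(\emptyset)$ is set to a large constant, then $G=\bar G(\emptyset)-\bar G$ is monotone and submodular.

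We model the gradients by a probability law $P$ on a $d$-dimensional affine subspace, identified with $\mathbb R^d$. For $1\le p\le d$ and a finite set $S\subset\mathbb R^d$, put
$$c(S)=\int \operatorname{dist}(x,S)^p\,dP(x),\qquad \alpha=\frac pd,\qquad \beta=\frac1{1+\alpha}=\frac d{d+p}. \tag{2}$$
The objective (1) corresponds to $p=1$.

**Definition 1 (Tempered law).** If $P$ has density $\rho$, let
$$Z(A)=\int_A\rho^\beta dx,\qquad \nu(A)=\frac{Z(A)}{Z(\mathbb R^d)}.$$

We use the following form of Zador's theorem [9, Theorem 6.2].

**Proposition 1 (Optimal cost).** *Let $P$ be a finite measure with density $\rho$ and a finite moment of some order greater than $p$. Then $Z(\mathbb R^d)<\infty$, and there is a constant $J_{d,p}\in(0,\infty)$ such that*
$$\lim_{k\to\infty}k^{\alpha}\inf_{|O|\le k}c(O)=J_{d,p}\,Z(\mathbb R^d)^{1+\alpha}.$$

## III. Greedy Client Selection in a Large Population

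### A. DivFL, SubTrunc and UnionFL

The three rules select $\kappa$ clients using the respective objectives
$$G(S),\qquad G(S)+\lambda\min\{b,F(S)\},\qquad G(S)-\mu\,|S\cap S_{\rm past}|.$$
Here $F$ is a nonnegative modular function of the client losses, and $S_{\rm past}$ is the set of recently selected clients.

At each step, the naïve greedy algorithm adds the client with the largest marginal gain. Its stochastic variant [15] searches only a uniformly random list of $r$ clients.

### B. Greedy Sequences

Let $\mathcal C\subseteq\mathbb R^d$ be a closed set of candidates. Client selection corresponds to $\mathcal C=\operatorname{supp}P$, and greedy quantization to $\mathcal C=\mathbb R^d$.

**Definition 2 (Greedy sequence).** Let $S_0=\emptyset$ and $S_t=\{x_1,\dots,x_t\}$. The sequence $(x_t)$ is *greedy* if
$$x_{t+1}\in\arg\min_{y\in\mathcal C}c(S_t\cup\{y\})\qquad(t\ge0).$$
Ties may be broken arbitrarily. Its *seat distribution* is $\pi_\kappa(A)=|S_\kappa\cap A|/\kappa$.

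## IV. Theoretical Representation Analysis

### A. Assumptions and Related Concepts

**Assumption 1 (Density and moment).** The law $P$ has a density $\rho$ on $\mathbb R^d$ and a finite moment of some order greater than $p$.

**Assumption 2 (Candidates).** The interior of $\mathcal C$ has $P$-measure one.

Assumption 2 is automatic for $\mathcal C=\mathbb R^d$. For $\mathcal C=\operatorname{supp}P$, it says that the boundary of the support carries no mass.

Under these assumptions, greedy sequences exist and have distinct points. Indeed, $c(\{y\})$ is continuous and coercive. For $t\ge1$, the gain $c(S_t)-c(S_t\cup\{y\})$ is continuous in $y$, vanishes at infinity, and is positive somewhere on $\operatorname{supp}P$.

### B. Main Theoretical Results

**Theorem 1 (Representation law).** *For $1\le p\le d$, there is a number $\Lambda=\Lambda_{d,p}$ satisfying*
$$\Lambda\le 8\qquad\text{and}\qquad \Lambda\le1+K_p\,d^{-1/10},$$
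*where $K_p$ depends only on $p$, such that the following statements hold under Assumptions 1 and 2.*

1. *The seat distributions of every greedy sequence are tight. Every weak limit point $\pi$ satisfies $\nu/\Lambda\le\pi\le\Lambda\nu$.*
2. *Let $A$ be a Borel set with Lebesgue-null boundary, and let $\eta>0$. There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all greedy sequences,*
$$\frac{\nu(A)}{\Lambda}-\eta\le\pi_\kappa(A)\le\Lambda\,\nu(A)+\eta. \tag{3}$$

The proof is in Appendix A. All regions compete for seats at one common price, the current greedy gain. We show that this price nearly determines the number of seats in each small cube. A volume bound for unions of balls gives the factor $8$. A sharper bound, valid in high dimension, gives the factor $1+o(1)$.

From now on, $\Lambda_d$ denotes $\Lambda_{d,1}$.

**Theorem 2 (No exact law on the line).** *Let $d=p=1$ and $\mathcal C=[0,1]$. Let $\rho$ be Lipschitz and strictly positive on $[0,1]$, and zero elsewhere. Then no greedy sequence has weakly convergent seat distributions.*

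**Theorem 3 (Finite populations).** *Let Assumptions 1 and 2 hold with $p=1$ and $\mathcal C=\operatorname{supp}P$, and let $v_1,\dots,v_n$ be independent with law $P$. Run DivFL, SubTrunc with $\lambda b=o(n)$, or UnionFL with $\mu=o(n)$. Use either the naïve greedy algorithm or its stochastic variant with $r\to\infty$.*

*Given $A$ and $\eta$ as in Theorem 1, there is $\kappa_0$ with the following property. For each fixed $\kappa\ge\kappa_0$, the fraction of selected clients with $v_i\in A$ satisfies the bounds (3) with probability tending to one as $n\to\infty$.*

These two theorems are proved in Appendices B and C. The restriction on $\lambda b$ and $\mu$ includes every choice of these parameters that stays fixed as $n$ grows.

## V. Consequences for Equitable Selection

In this section, $p=1$, $\mathcal C=\operatorname{supp}P$, and Assumptions 1 and 2 hold.

### A. Group Shares

Suppose that finitely many groups occupy disjoint balls $A_j$. Group $j$ has population share $q_j$, and its law is a translate of a common shape dilated by $s_j$. A change of variables gives
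$$\nu(A_j)=\frac{(q_js_j)^{d/(d+1)}}{\sum_i(q_is_i)^{d/(d+1)}}. \tag{4}$$
By Theorem 1, these are the limiting greedy shares up to the factor $\Lambda_d$.

For $d=1$ and equal spreads, (4) is Penrose's square-root rule [16]. As $d\to\infty$, it becomes Neyman's allocation [17], which is proportional to $q_js_j$, and the factor $\Lambda_d$ disappears. Neyman's allocation is intended for an estimator that reweights each group by its population share. Equal-weight averaging omits that correction.

### B. The Bias of Equal Weights

Suppose that the support has finite diameter $R$. Every limit point $\pi$ is within total variation distance $\Lambda_d-1$ of $\nu$. Hence
$$\limsup_{\kappa\to\infty}\Big\|\frac1\kappa\sum_{t\le\kappa}x_t-\int x\,d\nu\Big\|\le(\Lambda_d-1)R.$$
In high dimension, the cohort therefore estimates the mean of $\nu$, whereas the population gradient is the mean of $P$.

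The bias can be large in every dimension. Take two groups of equal size and a unit vector $e$. Let the first group be uniform on the ball of radius $10^{-1}$ around $e$, and the second on the ball of radius $10^{-7}$ around $-e$. The population gradient is zero.

By (3) and (4), the second group eventually holds less than $1\%$ of the seats. The cohort average then has norm greater than $0.88$. Uniform sampling, in comparison, has root-mean-square error at most $1.1/\sqrt\kappa$. Thus, in the regime of Theorem 3, enlarging the cohort need not make the bias in [4, Assumption 3] small.

### C. Correcting the Representation

Giving the clients nonnegative weights in (1) preserves submodularity. For bounded $\rho$, consider the weighted population cost
$$\int \rho(x)^{1/d}\operatorname{dist}(x,S)\,dP(x).$$
Up to normalization, this is (2) for the density proportional to $\rho^{1+1/d}$. That density satisfies both assumptions, and its tempered law is $P$.

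Theorem 1 therefore shows that every limit point of the weighted greedy seat distributions satisfies
$$P/\Lambda_d\le\pi\le\Lambda_dP.$$
Representation becomes proportional up to the factor $\Lambda_d$. This statement assumes that the weights are known.

## VI. Conclusion

Under mild conditions on the client density, large greedy cohorts follow the tempered law within a universal factor, and this factor tends to one with the dimension. On an interval with a positive Lipschitz density, they have no limiting distribution.

The results are asymptotic. We give no bound on $\kappa_0$, which may be very large when $d$ is large. Theorem 3 does not cover candidate lists of constant size or fairness weights of order $n$. We also leave open whether the seat distributions converge exactly in a fixed dimension $d\ge2$.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

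[2] R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, and J. Bilmes, "Diverse client selection for federated learning via submodular maximization," *ICLR*, 2022.

[3] B. Mirzasoleiman, J. Bilmes, and J. Leskovec, "Coresets for data-efficient training of machine learning models," *ICML*, 2020.

[4] A. C. Castillo J., E. C. Kaya, L. Ye, and A. Hashemi, "Submodular maximization approaches for equitable client selection in federated learning," arXiv preprint, 2024.

[5] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, 1978.

[6] D. Hsu and M. Telgarsky, "Greedy bi-criteria approximations for $k$-medians and $k$-means," arXiv:1607.06203, 2016.

[7] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, 1982.

[8] J. A. Bucklew, "Two results on the asymptotic performance of quantizers," *IEEE Trans. Inf. Theory*, 1984.

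[9] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[10] H. Luschgy and G. Pagès, "Greedy vector quantization," *J. Approx. Theory*, 2015.

[11] R. El Nmeir, H. Luschgy, and G. Pagès, "New approach to greedy vector quantization," *Bernoulli*, 2022.

[12] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[13] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," *Geometric Aspects of Functional Analysis*, 2003.

[14] S. Nakamura and H. Tsuji, "The Gaussian correlation inequality for centered convex sets and the case of equality," arXiv preprint, 2025.

[15] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," *AAAI*, 2015.

[16] L. S. Penrose, "The elementary statistics of majority voting," *J. Roy. Statist. Soc.*, 1946.

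[17] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, 1934.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

## Appendix

### A. Representation Analysis for Greedy Sequences

Let $\omega$ be the volume of the unit ball, and write $|Q|$ for the volume of a cube $Q$. For $t\ge1$, define
$$D_t(x)=\operatorname{dist}(x,S_t),\qquad \delta_t=c(S_t)-c(S_{t+1}),\qquad m_t(A)=\delta_t^\beta\,|S_t\cap A|.$$
The greedy rule gives
$$\delta_t=\max_{y\in\mathcal C}\int\big(D_t(x)^p-\|x-y\|^p\big)_+\,dP(x). \tag{5}$$
Thus $\delta_t$ is positive and nonincreasing, and $\delta_t\le c(S_1)/t$. The number $c(S_1)$ is the same for all greedy sequences. Every limit in $t$ below, and every use of "for large $t$," is uniform over greedy sequences.

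Let $\varepsilon_d>0$ be the constant of Lemma 4, and put
$$U(u)=\max\{0,\ 1-u,\ e^{-u}-\varepsilon_d\}.$$
Let $\mathcal V$ be the class of bounded nonnegative random variables $V$ with $\Pr(V>u)\ge U(u)$ for all $u>0$.

Call positive numbers $z_-,z_+,\xi_-$ and a number $\theta\in(0,1)$ *admissible* if:

- **(i)** Every $V\in\mathcal V$ satisfies $\mathbb EV^\alpha\ge z_-$ and $\mathbb EV^{1+\alpha}\ge(1+\alpha)\xi_-$.
- **(ii)** For every $z>z_+$,
$$\inf\Big\{\frac{\mathbb EV^{1+\alpha}}{\mathbb EV^\alpha}:V\in\mathcal V,\ \mathbb EV^\alpha\ge z\Big\}>1+\alpha.$$

For admissible numbers, define
$$\xi_+=\frac{z_+\theta^{-\alpha}-z_-}{\alpha(1-\theta)}. \tag{6}$$

We first deduce Theorem 1 from Lemmas 1–3, and then prove the lemmas.

*Proof of Theorem 1.* Let $\Lambda=(\xi_+/\xi_-)^\beta$, using the better of the choices supplied by Lemma 3. Both claimed bounds on $\Lambda$ follow, after enlarging $K_p$ to cover small $d$.

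Take any $\kappa_j\to\infty$, and for each $j$ any greedy sequence. Lemma 1, applied to $\mathbb R^d$ and to the sets $\{\|x\|\ge R\}$, shows that the measures $m_{\kappa_j}$ are bounded and tight. Pass to a subsequence converging weakly to $m$.

Applying Lemma 1 to shrinking closed neighborhoods of compact sets gives $m\le KZ$. Thus $m$ has a density $h$, which vanishes almost everywhere on $\{\rho=0\}$. Moreover, $m_{\kappa_j}(A)\to m(A)$ whenever $A$ has null boundary. Lemma 2 and Lebesgue's differentiation theorem now give
$$(\alpha\omega^{-\alpha}\xi_-)^\beta\rho^\beta\le h\le(\alpha\omega^{-\alpha}\xi_+)^\beta\rho^\beta\quad\text{almost everywhere}.$$
Consequently, $\pi_{\kappa_j}$ converges to $m/m(\mathbb R^d)$, which lies between $\nu/\Lambda$ and $\Lambda\nu$. This proves the first statement. If the second failed, a sequence of counterexamples would have such a subsequence, a contradiction. ∎

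The first lemma prevents seats from accumulating in the tails or near boundaries.

**Lemma 1.** *The functions $D_t$ tend to zero uniformly on bounded subsets of $\operatorname{supp}P$. There is $K=K(d,p)$ such that every closed set $A$ satisfies*
$$\limsup_t m_t(A)\le KZ(A).$$

*Proof.* If $x\in\operatorname{supp}P$ and $D_t(x)>\epsilon$, then (5) with $y=x$ gives
$$\delta_t\ge(\epsilon/2)^pP\big(B(x,\epsilon/4)\big).$$
By compactness, these ball masses are bounded away from zero on bounded subsets of the support. Since $\delta_t\to0$, the first claim follows.

Fix $\epsilon,R>0$, and let
$$A^+=\{x:\operatorname{dist}(x,A)\le\epsilon\}\cup\{x:\|x\|>R\}.$$
By the first claim, a point selected in $A$ at a large time improves no client outside $A^+$.

Fix $z>Z(A^+)$. For small $\delta$, Proposition 1 applied to $P|_{A^+}$ gives a set $O$ of at most $\lceil z\delta^{-\beta}\rceil$ points with
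$$\int_{A^+}\operatorname{dist}(x,O)^p\,dP\le K_1z\delta^{1-\beta}.$$
We may assume $O\subset\operatorname{supp}P$. Indeed, moving each point to a nearest point of the support at most doubles its distance to any client. Summing (5) over $y\in O$ shows that, whenever $\delta_t\le\delta$,
$$\int_{A^+}D_t^p\,dP\le K_1z\delta^{1-\beta}+|O|\delta\le K_2z\delta^{1-\beta}.$$
Here $K_1$ and $K_2$ depend only on $d$ and $p$.

It follows that at most $2K_2z\delta^{-\beta}$ late selections in $A$ have gain in $(\delta/2,\delta]$. Summing over small dyadic $\delta\ge\delta_t$ yields
$$|S_t\cap A|\le O(1)+Kz\delta_t^{-\beta}.$$
Multiply by $\delta_t^\beta$ and let $t\to\infty$. Then let $z\downarrow Z(A^+)$, $\epsilon\downarrow0$ and $R\uparrow\infty$. ∎

The next lemma relates the common gain $\delta_t$ to the number of seats in a small cube.

**Lemma 2.** *Fix admissible numbers. For $P$-almost every $x_0$ and every $\eta_0>0$, all sufficiently small cubes $Q$ centered at $x_0$ satisfy, for large $t$,*
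$$(1-\eta_0)\xi_-^\beta\le\frac{m_t(Q)}{(\alpha\omega^{-\alpha}\rho(x_0))^\beta\,|Q|}\le(1+\eta_0)\xi_+^\beta.$$

*Proof.* Let $x_0\in\operatorname{int}\mathcal C$ be a Lebesgue point of $\rho$ with $\rho(x_0)>0$. It is then also a density point of the support. Fix $z>z_+$ and then a small $\eta>0$. Constants in $O(\eta)$ depend only on $d$, $p$ and the admissible numbers.

Choose the side $s$ of $Q$ so small that:

- the concentric cube of side $2s$ lies in $\mathcal C$;
- $P(\cdot\mid Q)$ is within total variation distance $\eta$ of the uniform law on $Q$;
- $P(Q)=(1+O(\eta))\rho(x_0)|Q|$;
- every point within distance $s$ of $Q$ is within $s/4$ of the support.

Form $Q^-$ and $Q^+$ by moving each face of $Q$ inward and outward by $\epsilon$, where $\epsilon$ is so small that $|Q^+|\le(1+\eta)|Q|$. Put
$$k_t=|S_t\cap Q^-|,\qquad k_t^+=|S_t\cap Q^+|,\qquad c_t=\int_QD_t^p\,dP,\qquad b_Q=P(Q)\Big(\frac{|Q|}{\omega}\Big)^\alpha.$$

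*Step 1: Locality.* For large $t$, Lemma 1 gives $D_t\le\epsilon$ on the part of the support near $Q$. Hence, for each client $x\in Q$, the closed ball $B(x,D_t(x))$ lies in $Q^+$.

Also, a candidate $y\in Q^-$ improves no client $x\notin Q$. If $\|x-y\|<s$, this follows from $D_t(x)\le\epsilon\le\|x-y\|$. Otherwise, let $x'$ be the point at distance $s$ from $y$ on the segment to $x$. For large $t$ we have $D_t(x')\le s/2$, and so $D_t(x)\le\|x-y\|-s/2$.

*Step 2: Cost and gain as moments.* Let $X$ have law $P(\cdot\mid Q)$, and set
$$u_t=\frac{k_t^+\,\omega D_t(X)^d}{|Q|}.$$
Only points of $S_t\cap Q^+$ determine $D_t(X)$. The union bound and Lemma 4 therefore give $\Pr(u_t>u)\ge U(u)-\eta$.

Let $V_t\in\mathcal V$ have tail function $\max\{\Pr(u_t>u),U(u)\}$. The function $U$ has bounded support and dominates $(1-u)_+$. Thus the moments of $u_t$ and $V_t$ of orders $\alpha$ and $1+\alpha$ agree up to factors $1+O(\eta)$.

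We average the gain in (5) over $y\in Q^+$, keep only the clients in $Q$, and use
$$\int_{B(0,D)}(D^p-\|y\|^p)\,dy=\frac{\alpha}{1+\alpha}\,\omega D^{d+p}.$$
With $k=k_t^+$, the definition of $u_t$ and this average give, respectively,
$$c_t=(1+O(\eta))\,b_Q\,k^{-\alpha}\,\mathbb EV_t^\alpha, \tag{7}$$
$$\delta_t\ge(1-O(\eta))\,\frac{\alpha}{1+\alpha}\,b_Q\,k^{-1-\alpha}\,\mathbb EV_t^{1+\alpha}. \tag{8}$$

By (8), $\delta_t^\beta k_t^+$ is eventually bounded below by a positive constant independent of $\epsilon$. By Lemma 1,
$$\limsup_t\delta_t^\beta(k_t^+-k_t)\le KZ(Q^+\setminus Q^-).$$
We can therefore choose $\epsilon$ so that $k_t^+\le(1+\eta)k_t$ for large $t$. Then $k_t\to\infty$, and (7) and (8) also hold with $k=k_t$.

*Step 3: An upper bound on the local cost.* Let $t(k)$ be the last time at which $k_t=k$, and put $y_k=k^\alpha c_{t(k)}/b_Q$. The next selected point lies in $Q^-$, so Step 1 gives
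$$c_{t(k+1)}\le c_{t(k)}-\delta_{t(k)}.$$
In particular, $y_{k+1}\le(1+\alpha/k)y_k$.

Suppose that $y_k\ge z$. If $\eta$ is small enough, (7) implies $\mathbb EV_{t(k)}^\alpha\ge(z+z_+)/2$. Condition (ii), together with (7) and (8), then gives
$$\delta_{t(k)}\ge(1+\gamma)\frac{\alpha c_{t(k)}}k,$$
where $\gamma>0$ is independent of $k$ and of the sequence. In this case,
$$y_{k+1}\le(1-\gamma\alpha/k)\,y_k.$$

These estimates hold from a fixed index $k_0$ onward, and $y_{k_0}\le k_0^\alpha c(S_1)/b_Q$. Since $\sum_k1/k$ diverges, we conclude that $\limsup_ky_k\le z$, uniformly over greedy sequences.

*Step 4: Bounds on the gain.* Put $\xi_t=\delta_tk_t^{1+\alpha}/(\alpha b_Q)$. By (8) and (i),
$$\xi_t\ge(1-O(\eta))\xi_-.$$
For the upper bound, let $\ell=\lfloor\theta k_t\rfloor$. Each of the last $k_t-\ell$ selections in $Q^-$ reduced the local cost by at least $\delta_t$. Hence
$$(k_t-\ell)\delta_t\le c_{t(\ell)}-c_t.$$
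Step 3, (7) and (i) now yield
$$\xi_t\le\frac{z\theta^{-\alpha}-z_-}{\alpha(1-\theta)}+O(\eta)+o(1).$$
Finally,
$$m_t(Q)=(1+O(\eta))(\alpha b_Q\xi_t)^\beta=(1+O(\eta))(\alpha\omega^{-\alpha}\rho(x_0)\xi_t)^\beta|Q|.$$
Taking $z$ close to $z_+$ and $\eta$ small proves the lemma. ∎

We next supply the admissible numbers.

**Lemma 3.** *There are admissible numbers with $(\xi_+/\xi_-)^\beta\le8$. For fixed $p$ and large $d$, there are also admissible numbers with $\xi_+/\xi_-\le1+O_p(d^{-1/10})$.*

*Proof.* For the first choice, take
$$z_-=\frac1{1+\alpha},\qquad \xi_-=\frac1{(1+\alpha)(2+\alpha)},\qquad z_+=(1+\alpha)^\alpha,\qquad \theta=\frac{1+\alpha}4.$$
Every $V\in\mathcal V$ stochastically dominates the uniform law on $[0,1]$, which gives (i). Jensen's inequality $\mathbb EV^{1+\alpha}\ge(\mathbb EV^\alpha)^{1+1/\alpha}$ gives (ii). By (6),
$$(1+\alpha)\xi_+=\frac{4\big((1+\alpha)4^\alpha-1\big)}{\alpha(3-\alpha)}\le4^{1+\alpha}.$$
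The inequality is equivalent to $4^\alpha(1-\alpha)^2\le1$, which holds for $0<\alpha\le1$. Since $2+\alpha\le2^{1+\alpha}$, we obtain $\xi_+/\xi_-\le8^{1+\alpha}$.

For the second choice, fix $V\in\mathcal V$ and put
$$H(u)=\Pr(V>u)-e^{-u},\qquad y=\int_0^\infty u^{\alpha-1}H(u)\,du,\qquad g=\Gamma(1+\alpha)\in[\tfrac12,1].$$
Then
$$\mathbb EV^\alpha=g+\alpha y,\qquad \frac{\mathbb EV^{1+\alpha}}{1+\alpha}=g+\int_0^\infty u^\alpha H(u)\,du. \tag{9}$$

The positive and negative parts of $H$ satisfy
$$H_+(u)\le u,\qquad H_-(u)\le\min\{u,\varepsilon_d,e^{-u}\}.$$
Consequently, both $\int u^{\alpha-1}H_-$ and $\int u^\alpha H_-$ are $O(\varepsilon_d\ln^2(1/\varepsilon_d))$. For large $d$, they are at most $\zeta=d^{-2/5}$. Condition (i) therefore holds with
$$z_-=g-\alpha\zeta,\qquad \xi_-=g-\zeta.$$

Let $y_*=16\alpha+4\sqrt\zeta$, which is at most $1/4$ for large $d$. For $0<s\le1$, splitting the integral at $s$ gives
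$$y\le s+s^{-1}\int u^\alpha H_+.$$
If $y\ge y_*$, we take $s=\min\{y/2,1\}$ and obtain
$$\int u^\alpha H-\alpha y\ge\min\Big\{\frac{y^2}4,\frac y2\Big\}-\zeta-\alpha y\ge\min\Big\{\frac{y^2}8,\frac y4\Big\}\ge\frac{y_*y}8.$$
In this case, $\mathbb EV^\alpha\le1+y\le2y/y_*$. By (9),
$$\frac{\mathbb EV^{1+\alpha}}{\mathbb EV^\alpha}\ge(1+\alpha)\Big(1+\frac{y_*^2}{16}\Big).$$
Thus (ii) holds with $z_+=g+\alpha y_*$.

Take $\theta=1-\sqrt{y_*}$. Using $(\theta^{-\alpha}-1)/\alpha\le\theta^{-1}-1$ in (6), we get
$$\xi_+\le\frac g\theta+\frac{2y_*+\zeta}{\sqrt{y_*}}=g+O(\sqrt{y_*}).$$
Since $y_*=O_p(d^{-1/5})$, the claim follows. ∎

It remains to prove the auxiliary bound on unions of balls.

**Lemma 4.** *There is an absolute constant $K$ such that the following holds with $\varepsilon_d=Kd^{-1/2}\ln^3(2d)$. Let $X$ be uniform on a cube $Q\subset\mathbb R^d$, let $S$ be finite, and let $r>0$. Then*
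$$\Pr\big(\operatorname{dist}(X,S)>r\big)\ge e^{-u}-\varepsilon_d,\qquad u=\frac{|S|\,\omega r^d}{|Q|}.$$

*Proof.* By enlarging $K$, we may assume that $d$ is large and $u\le\ln d$. Extend $S$ periodically with period cell $Q$, obtaining a multiset $\tilde S$. This only decreases the uncovered probability.

Let $Y$ be uniform on $Q$, and let $\mathbf g$ be an independent standard Gaussian vector. Set
$$\tau=\ln d,\qquad \sigma=\frac{\tau r}d,\qquad q=d-\tau\sqrt d,\qquad T=\frac\tau4.$$
Modulo the period lattice, $Y+\sigma\mathbf g$ is uniform on $Q$.

For $z\ne0$, define the half-space
$$\mathcal H(z)=\{x:\|z\|^2-2\sigma\langle z,x\rangle+\sigma^2q\le r^2\}.$$
It has the form $\{x:\langle x,z/\|z\|\rangle\ge t(z)\}$, where
$$t(z)=\frac{\|z\|^2+\sigma^2q-r^2}{2\sigma\|z\|}.$$
If $\|\mathbf g\|^2\ge q$ and $Y+\sigma\mathbf g$ is within distance $r$ of $s\in\tilde S$, then $\mathbf g\in\mathcal H(s-Y)$. The chi-square bound [18, Lemma 1] gives
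$$\Pr(\|\mathbf g\|^2<q)\le e^{-\tau^2/4}.$$

First we bound the total measure of these half-spaces. Put
$$W(Y)=\sum_{s\in\tilde S}\Pr\big(\mathbf g\in\mathcal H(s-Y)\mid Y\big),\qquad a=\frac{\tau^2}{2d}.$$
For fixed $\mathbf g$, the condition $\mathbf g\in\mathcal H(z)$ describes a ball in $z$ with squared radius $r^2+\sigma^2(\|\mathbf g\|^2-q)$. Fubini's theorem and the inequality $(1+x)_+^{d/2}\le e^{xd/2}$ give
$$\mathbb EW\le u\,\mathbb Ee^{a(\|\mathbf g\|^2-q)}\le u\,e^{a\tau\sqrt d+2a^2d}=u\big(1+O(d^{-1/2}\ln^3d)\big). \tag{10}$$

Next we show that small thresholds are rare. If $t(z)<T$, then
$$\|z\|<\sigma T+\sqrt{r^2-\sigma^2(q-T^2)}.$$
Since $q-T^2\ge3d/4$, the set of such $z$ has volume at most
$$\omega r^d\exp\Big(\tau T-\frac{\tau^2(q-T^2)}{2d}\Big)\le\omega r^de^{-\tau^2/8}.$$
Hence, except with probability $ue^{-\tau^2/8}$ over $Y$, all thresholds $t(s-Y)$ are at least $T$.

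For these $Y$ we apply Lemma 5, which extends to countably many half-spaces by taking limits. The uncovered probability is therefore at least
$$\mathbb Ee^{-(1+\eta_T)W}-ue^{-\tau^2/8}-e^{-\tau^2/4}.$$
The last two terms and $\eta_T$ are $O(1/d)$. Jensen's inequality, (10), and the bound $e^{-(1+x)u}\ge e^{-u}-x$ for $x\ge0$ finish the proof. ∎

In the last lemma, $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

**Lemma 5.** *For $T\ge3$, there is $\eta_T=O(e^{-T^2/4})$, depending only on $T$, with the following property. For all unit vectors $e_1,\dots,e_k\in\mathbb R^d$ and thresholds $t_1,\dots,t_k\ge T$,*
$$\Pr\big(\langle\mathbf g,e_i\rangle\le t_i\text{ for all }i\big)\ge\exp\Big(-(1+\eta_T)\sum_i\big(1-\Phi(t_i)\big)\Big).$$

*Proof.* By discarding redundant constraints, we may assume that the $e_i$ are distinct. For $s\ge0$, put
$$t_i(s)=\sqrt{t_i^2+2s},\qquad A_s=\bigcap_i\{x:\langle x,e_i\rangle\le t_i(s)\},\qquad F(s)=\Pr(\mathbf g\in A_s).$$
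Let $a_i(s)F(s)$ be the integral of the Gaussian density over the $i$th facet of $A_s$. Almost every point outside $A_0$ enters $A_s$ through exactly one facet as $s$ increases. Thus $F$ is absolutely continuous, and
$$(\ln F)'(s)=\sum_i\frac{a_i(s)}{t_i(s)}\quad\text{almost everywhere}. \tag{11}$$

Fix $s$ and suppress it in the notation. The divergence theorem gives
$$\bar x:=\mathbb E[\mathbf g\mid\mathbf g\in A]=-\sum_ia_ie_i.$$
Let $M=\varphi/\Phi$, a decreasing bijection from $\mathbb R$ to $(0,\infty)$. We omit indices with $a_i=0$ and define $y_i$ by $M(y_i)=a_i$.

Marginals of log-concave functions are log-concave [19]. Hence, given $\mathbf g\in A$, the density of $\langle\mathbf g,e_i\rangle$ is $\varphi$ times a log-concave function on $(-\infty,t_i]$. Its value at $t_i$ is $a_i$.

Compare it with the probability density
$$x\mapsto\frac{\varphi(x-t_i+y_i)}{\Phi(y_i)},\qquad x\le t_i,$$
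which also equals $a_i$ at $t_i$. The logarithm of the ratio of the first density to the second is concave and vanishes at $t_i$. The first density is therefore at least the second on an interval ending at $t_i$, and smaller to the left of that interval. Its mean is consequently at least that of the second:
$$\langle\bar x,e_i\rangle\ge t_i-y_i-a_i.$$
Since $\sum_ia_i\langle\bar x,e_i\rangle=-\|\bar x\|^2\le0$, we have $\sum_ia_i(y_i+a_i-t_i)\ge0$. It follows that
$$\sum_i\frac{a_i}{t_i}\le\sum_i\frac{M(y_i)}{t_i}\Big[1+t_i\big(y_i+M(y_i)-t_i\big)\Big]. \tag{12}$$

Consider a term with positive bracket, and drop its index. Then $y+M(y)>t-1/3$. The function $y+M(y)$ is increasing, since its derivative is the variance of a standard normal variable conditioned to be at most $y$. Because $M(t-1)<2/3$, we obtain $y>t-1$.

Using $1+x\le e^x$ and $\varphi(y)e^{t(y-t)}\le\varphi(t)$, we conclude that
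$$M(y)\big[1+t(y+M(y)-t)\big]\le\varphi(t)\frac{e^{tM(y)}}{\Phi(y)}\le(1+\eta_T)\varphi(t),$$
where
$$\eta_T=\sup_{t\ge T}\frac{e^{2t\varphi(t-1)}}{\Phi(t-1)}-1=O(e^{-T^2/4}).$$

By (11) and (12),
$$(\ln F)'(s)\le(1+\eta_T)\sum_i\varphi(t_i(s))\,t_i'(s).$$
Integrating over $s\ge0$ and using $F(\infty)=1$ proves the lemma. ∎

### B. Nonconvergence on the Line

*Proof of Theorem 2.* Call the open interval between two consecutive selected points a *gap*. A candidate in a gap improves only clients in that gap. All implicit constants below depend only on $\rho$.

In a gap $(a,a+\ell)$, the gain of $a+x$ is
$$(1+O(\ell))\,\rho(a)\,\frac{x(\ell-x)}2.$$
The best gain is therefore $(1+O(\ell))\rho(a)\ell^2/8$. When the greedy algorithm splits the gap, its two children have lengths $(1+O(\sqrt\ell))\ell/2$. For small $\ell$, these relative errors are summable over generations. Hence every descendant of generation $j$ has length $(1+O(\sqrt\ell))2^{-j}\ell$, uniformly in $j$.

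The point $0$ is never selected, since moving it slightly to the right would lower the cost. By Lemma 1, the leftmost selected point nevertheless tends to $0$. When it equals $a$, the gain of $x\in[0,a]$ is
$$(1+O(a))\,\rho(0)\Big(\frac{a^2}3-\frac34\Big(x-\frac a3\Big)^2\Big).$$
The next leftmost point is thus $(1+O(\sqrt a))a/3$.

Take three successive leftmost points $a>a'>a''$, and consider the gaps $I=(a',a)$ and $I'=(a'',a')$ that they create. Their lengths have ratio $3+O(\sqrt a)$. Put $\gamma=\rho(0)(a-a')^2/8$. If $a$ is small enough, the best gains of all descendants of generation $j$ are within $10\%$ of
$$\gamma4^{-j}\ \text{ in } I,\qquad \gamma4^{-j}/9\ \text{ in } I'.$$

Fix a small threshold, and stop the algorithm when the best available gain first becomes at most that threshold. Exactly those descendants whose best gain exceeds it have then been split. For large $k$, the numbers of selected points are as follows.

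| Threshold | Points in $I$ | Points in $I'$ |
|---|---|---|
| $0.7\,\gamma4^{-k}$ | $2^{k+1}-1$ | $2^{k-1}-1$ |
| $\gamma4^{-k}/3$ | $2^{k+1}-1$ | $2^k-1$ |

The ratio $\pi_\kappa(I)/\pi_\kappa(I')$ therefore has both $4$ and $2$ as limit points. By Theorem 1, a weak limit of $\pi_\kappa$ would be absolutely continuous and would give positive mass to both intervals. The ratio would then converge, a contradiction. ∎

### C. Passage to Finite Populations

*Proof of Theorem 3.* Fix $\kappa$, and let $P_n$ be the empirical law of the gradients. Identify each cohort with its set of gradients. Since $\operatorname{dist}(\cdot,S)$ is $1$-Lipschitz,
$$\sup_{S\ne\emptyset}\big|\bar G(S)/n-c(S)\big|\le W_1(P_n,P)\longrightarrow0$$
almost surely, where $W_1$ is the Wasserstein distance.

The regularizers change a marginal gain by at most $\lambda b$ or $\mu$, which is $o(n)$. Each selected client therefore minimizes the next value of $c$ over the current candidate list, up to an error $o(1)$.

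Fix an open ball that meets $\operatorname{supp}P$. With probability tending to one, each of the $\kappa$ candidate lists contains an unselected client in this ball. By the Borel–Cantelli lemma, every subsequence of population sizes has a further subsequence along which this holds eventually for every such rational ball, almost surely. We work on that event.

Suppose that, along some subsequence, the first $t$ selections converge to the first $t$ points $S_t$ of a greedy sequence. Because $c$ is Lipschitz in each selected point, the next selections $y_n$ satisfy
$$c(S_t\cup\{y_n\})\longrightarrow\min_{y\in\mathcal C}c(S_t\cup\{y\}).$$
As $\|y\|\to\infty$, the cost $c(S_t\cup\{y\})$ tends to $c(S_t)$, or to infinity if $t=0$. This limit strictly exceeds the minimum. Thus $(y_n)$ is bounded, and each of its limit points is a greedy choice.

By induction, the selected cohorts are bounded, and each of their limit points consists of the first $\kappa$ points of a greedy sequence. For $\kappa\ge\kappa_0$, we apply the lower bound in (3) to the interior of $A$ and the upper bound to its closure. Both sets have $\nu$-measure $\nu(A)$. The required bounds therefore hold eventually along the chosen subsequence, almost surely. Since the initial subsequence was arbitrary, they hold with probability tending to one. ∎
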